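# Constant-RMR Mutual Exclusion from Fetch-and-XOR, and the Limits of the MutexQueue

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $N$ processes can solve mutual exclusion deterministically with $O(1+(\log N)/w)$ remote memory references (RMRs) per passage, using registers and fetch-and-XOR on $w$-bit words. The bound holds in the worst case in both the cache-coherent and distributed shared memory models. It is constant for $w=\Theta(\log N)$, even though fetch-and-XOR then has constant rank in the sense of Anderson and Kim. The algorithm uses a fixed table of labels whose existence we prove probabilistically.

We then show that Golab's wait-free MutexQueue does not capture all constant-RMR first-come first-served locks. Fetch-and-XOR on $\Theta(\log N)$-bit words, together with registers, compare-and-swap and nonzero indicators, supports such a lock with bounded exit. However, every deterministic wait-free linearizable MutexQueue built from these primitives needs $\Omega(\log\log\log N)$ steps for some operation.

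## 1 Introduction

A mutual exclusion algorithm, or *lock*, lets asynchronous processes take turns in a critical section (CS). In one *passage*, a process leaves its non-critical section (NCS) and executes an entry protocol, the CS, and an exit protocol. Since waiting may take arbitrarily many steps, the cost of a passage is measured in RMRs.

This cost depends on the available primitives. It is $\Theta(\log N)$ with reads, writes and compare-and-swap (CAS), and constant with fetch-and-increment or fetch-and-store. The latter two primitives let a process join a queue in one step, by giving it either a position or a predecessor. Two abstractions of this ability have been proposed: the *rank* of Anderson and Kim [1], and the *MutexQueue* of Golab [11]. Each gives a sufficient condition for constant cost. We ask whether these conditions are necessary.

### 1.1 Rank and the MutexQueue

Rank measures how long a primitive can order its callers. We use only one of the requirements for rank $r$. Each process must have a fixed sequence of inputs such that, in every interleaving, only the first of the first $r$ invocations returns the variable's initial value.

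Rank $2N$ suffices for $O(1)$ RMRs [1], and Golab [11, Section 2] records as open whether rank $\Omega(N)$ is necessary. Taken literally, this has an easy answer, because an arbitration tree has constant height when its nodes serve $N^\varepsilon$ processes each. The substantive question is whether large rank is needed even within such groups.

Fetch-and-XOR, an instruction on Arm and RISC-V processors, is a natural test case. If the first inputs of $k\ge1$ processes sum to zero, then invocation $k+1$ can return the initial value, so the rank is at most $k$. For $n$ processes and $w$-bit words this gives two bounds.

- If $n>w$, the rank is at most $w+1$, by linear dependence.
- If $\binom nb>2^w$, the rank is at most $2b$, because two different sets of $b$ inputs have the same sum.

Thus, for $w=O(\log N)$, the rank is constant in every group of $N^{\Omega(1)}$ processes. The generic algorithm of [1] serves at most $w$ processes per tree node, which gives a tree of height $\Omega(\log N/\log\log N)$.

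The MutexQueue is an object through which a process joins a queue, asks whether it is the head, and learns its successor on leaving. Golab shows that a wait-free, constant-step implementation yields a constant-RMR first-come first-served (FCFS) lock with bounded exit. He also expects that a MutexQueue can be extracted from each lock he surveys that has constant cost in both memory models. Since any lock gives a blocking MutexQueue, the natural converse is this: do primitives that support a constant-RMR FCFS lock with bounded exit always support a wait-free, constant-step MutexQueue?

### 1.2 Contributions of This Paper

We answer both questions in the negative.

**Theorem 1.1.** *For all $N\ge2$ and $w\ge1$, in each of the cache-coherent (CC) and distributed shared memory (DSM) models, there is a deterministic lockout-free $N$-process lock with bounded exit that uses only registers and fetch-and-XOR on $w$-bit words. It incurs $O(1+(\log N)/w)$ RMRs per passage in the worst case.*

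A *nonzero indicator* [8] lets processes arrive and depart, and reports only whether anybody is present.

**Theorem 1.2.** *Suppose the available primitives are read, write, CAS, atomic nonzero indicators, and fetch-and-XOR on words of $\Theta(\log N)$ bits.*

*(a) There is a deterministic lockout-free FCFS lock with bounded exit and $O(1)$ RMRs per passage, in both the CC and DSM models.*

*(b) Every deterministic wait-free linearizable implementation of an $N$-process MutexQueue has worst-case step complexity $\Omega(\log\log\log N)$.*

The algorithms are non-uniform. They use a fixed table of labels, and a random table is suitable with probability greater than $0.9$. A suitable table works in every history.

The main idea is to view successive fetch-and-XOR operations on one word as the edges of a walk. The scheduler can close short cycles in this walk, hiding whole groups of processes, so the walk is not a queue. With suitable labels, however, the outstanding edges always form a sparse graph. At a vertex of low degree, two groups of waiting processes can identify each other and merge. Each merge frees one process, which performs the constant amount of work that the merge creates.

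## 2 Related Work

Table 1 summarizes the relevant deterministic worst-case bounds.

| Primitives besides registers | RMRs per passage | Reference |
|---|---|---|
| None, or CAS | $\Theta(\log N)$ | [4, 12, 18] |
| Fetch-and-increment or fetch-and-store | $O(1)$ | [3, 6, 11, 17] |
| A primitive of rank $r\ge2$ | $O(1+\log N/\log r)$ | [1] |
| Certain primitives of constant rank | $O(\log N/\log\log N)$ | [1] |
| CAS, and fetch-and-add used to update $w$-bit vectors | $O(1+\log N/\log w)$ | [15] |
| Fetch-and-XOR on $w$ bits | $O(1+(\log N)/w)$ | Theorem 1.1 |

*Table 1: RMR complexity of mutual exclusion.*

The bit-vector technique also works with XOR, and gives the best previous bound we know for that primitive. Theorem 1.1 replaces its denominator $\log w$ by $w$. In contrast, *recoverable* locks need $\Omega(\min\{\log N/\log w,\ \log N/\log\log N\})$ RMRs with any single-word primitives [5].

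Our algorithms borrow several ideas. Golab, Hendler and Woelfel [13] organize processes into teams that share work in order to elect a leader with $O(1)$ RMRs. Recovering identities from cells that hold sums, by repeatedly emptying lightly loaded cells, is the principle of invertible Bloom filters [9]. Alternating between two structures so that each drains appears in [1]. Our FCFS construction follows the outline of Danek and Golab [7], who combine timestamps with an auxiliary lock, and it uses grace periods as in read-copy update [16].

Our lower bound uses a round-based adversary in the tradition of [2, 14]. Hiding processes by a pigeonhole argument on word values appears in [5].

## 3 Road Map

Section 4 defines the model. Section 5 proves Theorem 1.1. Sections 6 and 7 prove the two parts of Theorem 1.2, and Section 8 discusses what remains open.

## 4 Model of Computation and Definitions

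**Base objects.** Processes are deterministic and asynchronous. A *step* applies one atomic operation to a base object.

- A *register* supports read and write.
- An *XOR word* holds $w$ bits and supports read and `F&X(a)`, which replaces the value $x$ by $x\oplus a$ and returns $x$.
- A *test-and-set bit* supports writing $0$ and `T&S()`, which sets the bit and returns its previous value.
- An *indicator* holds a set of processes, initially empty. The operations `arrive` and `depart` add and remove the caller and return nothing. The query `empty` reports whether the set is empty.

Sums of words are taken under $\oplus$. Logarithms have base two.

**RMRs.** In the DSM model, each variable is local to at most one process, and every access by another process is an RMR. In the CC model, a read is local if the process has read the variable before and no other process has since applied a non-read operation to it. All other steps are RMRs.

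**Correctness properties.** A history is *fair* if every process outside the NCS keeps taking steps and every execution of the CS ends. A lock is *lockout-free* if every passage finishes in every fair history. It *drains* if this holds in every fair history in which only finitely many passages begin.

A lock has *bounded exit* if its exit protocol takes a bounded number of steps. It is *FCFS* if its entry protocol starts with a bounded *doorway*, and $p$ enters the CS before $q$ whenever $p$ finishes its doorway before $q$ starts its own.

**Waiting.** The call `await(X)` spins until $X$ differs from its initial value, resets $X$, and returns the value it saw. In our algorithms $X$ is local to the caller, and exactly one write is directed at it for each call. The call therefore costs $O(1)$ RMRs in both models.

**The MutexQueue type [11].** The state is a sequence of distinct processes, initially empty, some of which are *visible*.

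- `enqueue` appends the caller, which must be absent.
- `isHead` makes the caller visible and reports whether it is first. The caller must be present and not yet visible.
- `dequeue` removes the caller, which must be first and visible. It returns the next process if that process exists and is visible, and $-1$ otherwise.

After a precondition is violated, responses are arbitrary. An implementation is *linearizable* if every history is explained by a legal sequential history that respects the order of non-overlapping operations.

We use the following result to eliminate test-and-set.

**Theorem 4.1 (Golab, Hadzilacos, Hendler and Woelfel [12]).** *In each of the CC and DSM models, CAS has a deterministic linearizable implementation from registers in which every operation incurs $O(1)$ RMRs. Operations terminate provided that all processes executing them keep taking steps.*

## 5 Mutual Exclusion Using Fetch-and-XOR

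We first construct a draining lock for processes $0,\dots,n-1$. It manipulates $M=n+1$ *items*: one for each process, named by that process's ID, and a *token* $\tau=n$. Until the proof of Theorem 1.1, let
$$w=9\lceil\log M\rceil+6,\qquad W=\{0,1\}^w.$$
We call the elements of $W$ *vertices*.

### 5.1 Labels

For $U\subseteq W$, write $U\oplus U=\{u\oplus v:u,v\in U\}$.

**Lemma 5.1.** *The items can be given labels $a_e\in W$ such that:*

*(a) distinct sets of at most two items have distinct label sums;*

*(b) for every nonempty $U\subseteq W$, at most $3(|U|-1)/2$ items have labels in $U\oplus U$.*

*Proof.* Choose the labels independently and uniformly. There are at most $M^2$ sets of at most two items, so (a) fails with probability at most $M^42^{-w}\le1/64$. Property (a) makes all labels nonzero, which gives (b) for $|U|=1$.

Now let $|U|=j+1\ge2$ and $k=\lfloor3j/2\rfloor+1$. A violation requires $k$ items. In that case $|U|\le k\le M$, and so $|U\oplus U|\le M^2$. Translating $U$ does not change $U\oplus U$, so we may assume $0\in U$. This leaves at most $2^{wj}\le2^{2wk/3}$ choices of $U$. The probability of a violation for this $j$ is therefore at most
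$$2^{2wk/3}M^k\left(M^22^{-w}\right)^k=\left(M^32^{-w/3}\right)^k\le4^{-j-1}.$$
These bounds sum to $1/12$, and $1/12+1/64<0.1$. ∎

Fix such labels. Let $\mathit{decode}(x)$ be the set of at most two items whose labels sum to $x$, or $\emptyset$ if there is no such set. Applied to the sum of a larger set, this function may name unrelated items. The algorithm tolerates such errors.

**Corollary 5.2.** *Choose one edge $\{u_e,u_e\oplus a_e\}$ for each item $e$ in a nonempty set $F$. The resulting graph has at least two vertices of degree one or two.*

*Proof.* Let $U$ be the set of non-isolated vertices. If the claim fails, counting degrees gives $2|F|\ge3(|U|-1)+1$, contrary to Lemma 5.1(b). ∎

### 5.2 Locks with Three Contenders

A *small lock* is an XOR word $L$, initially zero, with the following procedures for process $p$.

```
acquire(L):  if L.F&X(a_p) ≠ 0 then await(Go[p])

release(L):  D := decode(L.F&X(a_p) ⊕ a_p)
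             if D ≠ ∅ then Go[min D] := true
```

A process *contends* for $L$ between its two `F&X` steps. It *holds* $L$ from the return of `acquire` until the second of these steps.

**Lemma 5.3.** *As long as no small lock has had more than three contenders, each has at most one holder. If a small lock has contenders but no holder, then a signal to one of them is about to be written or is waiting to be consumed.*

*Proof.* The value of $L$ is the sum of its contenders' labels. Each procedure examines the sum for at most two *other* contenders, and identifies them correctly by Lemma 5.1(a). An arriving process thus proceeds exactly when it is alone. A releasing process signals exactly one remaining contender if there is one.

The claims follow by induction. One flag $\mathit{Go}[p]$ suffices because $p$ waits for one small lock at a time. ∎

### 5.3 The Core Algorithm

Algorithm XCORE appears in Figure 1. An item other than the token represents a ring of waiting processes, linked through $\mathit{Next}$. An item waits by *parking* with one or two *ends*, which are vertices. It can park in two ways.

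- A *fresh* item has drawn an edge by adding its label to $\mathit{Tip}$. Its label is also added to $\mathit{Cell}[v]$ at both ends $v$.
- An *old* item has ends left over from a merge. The register $\mathit{Seat}[v]$ identifies the old item with an end at $v$, if there is one.

Two parked items with a common end may be *matched*. The process whose ID names the smaller item receives the job of merging them. The common end cancels, and the larger item survives. If the survivor is the token, the other item's ring passes through the CS.

Any process that changes a cell or parks an item makes sure that the affected vertices are examined afterwards. Each vertex has two *doors*, each of which admits one waiting process. A process that finds a door occupied leaves the examination to the occupant. In the same way, leftover ends are deposited in a parity bit $\mathit{Drop}[v]$, to be collected by a process that passes door 1. A survivor left without ends draws a fresh edge.

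```
Shared variables (v ranges over W, and S over subsets of W of size 1 or 2):
  Tip, Cell[v], Drop[v]     XOR words, initially 0
  Door[v][0], Door[v][1]    test-and-set bits, initially 0
  VLock[v], ELock[S]        small locks
  Seat[v]                   register, initially τ
  State[e]                  register, initially (old, {0}) if e = τ, else ⊥
  Next[p]                   register
  Go[p], Job[p], Turn[p]    registers local to p, initially false

Algorithm for process p:
 1  Next[p] := p;  insert(p)
 2  (e, s, t) := await(Job[p])
 3  withdraw(e, s);  withdraw(p, t)
 4  S := ends(s) △ ends(t)
 5  if e = τ then Turn[Next[p]] := true
 6  else { exchange Next[e] and Next[p];  settle(e, S) }
 7  await(Turn[p])
 8  CS
 9  if e = τ then settle(τ, S) else Turn[Next[p]] := true

insert(e):
10  u := Tip.F&X(a_e);  S := {u, u ⊕ a_e}
11  for v in S: Cell[v].F&X(a_e)
12  State[e] := (fresh, S)
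13  for v in S: inspect(v)

withdraw(e, s):
14  if s is fresh then for v in ends(s): { Cell[v].F&X(a_e);  inspect(v) }

settle(e, S):
15  for v in S: Drop[v].F&X(1)
16  K := ∅;  T := ∅
17  for v in S, in increasing order: if enter(v, 1) then
18      K := K ∪ {v}
19      if Drop[v] = 1 then { Drop[v].F&X(1);  T := T ∪ {v} }
20  if T ≠ ∅ then State[e] := (old, T)
21  for v in K:
22      examine(v, {e})
23      if State[e] is old with an end at v then Seat[v] := e
24      release(VLock[v])
25  if T = ∅ then insert(e)

inspect(v):
26  if enter(v, 0) then { examine(v, ∅);  release(VLock[v]) }

enter(v, c):
27  if Door[v][c].T&S() = 1 then return false
28  acquire(VLock[v]);  Door[v][c] := 0;  return true

examine(v, X):
29  C := decode(Cell[v]) ∪ {Seat[v]} ∪ X
30  for each pair f < e in C:
31      s := State[e];  t := State[f]
32      if v ∈ ends(s) ∩ ends(t) then
33          acquire ELock[ends(s)] and ELock[ends(t)], in increasing order
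34          if State[e] = s and State[f] = t then
35              State[e] := ⊥;  State[f] := ⊥;  Job[f] := (e, s, t)
36          release the locks acquired at line 33
```

*Figure 1: Algorithm XCORE.*

Here $\mathit{ends}(s)$ is the second component of $s$, with $\mathit{ends}(\bot)=\emptyset$, and △ is symmetric difference. The set computed at line 4 has at most two elements, by the test at line 32. Private variables belong to individual procedure calls. Line 6 uses ordinary reads and writes, and line 23 reads $\mathit{State}[e]$ once.

We order the small locks by listing the vertex locks in vertex order, followed by the $\mathit{ELock}$s in any fixed order. If the two locks at line 33 coincide, that lock is acquired once.

#### 5.3.1 Proof of Correctness

**Lemma 5.4.** *No small lock ever has more than three contenders.*

*Proof.* Consider a first violation. Lemma 5.3 applies before it. A contender for $\mathit{VLock}[v]$ either holds that lock, or has set one of the two doors and not yet reset it. There is at most one holder and at most one such process per door. A contender for $\mathit{ELock}[S]$ holds $\mathit{VLock}[v]$ for some $v\in S$, so there are at most two. Neither kind of lock can gain a fourth contender. ∎

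A *session at $v$* is an interval during which a process holds $\mathit{VLock}[v]$. Sessions at $v$ are disjoint, and each completed session contains exactly one call of `examine` at $v$.

The token is always *live*. Item $p$ becomes live at line 1. It *dies* when $p$ sends the signal at line 5 or completes the exchange at line 6. An item is *parked* if its state is not $\bot$.

Process $p$ obtains *custody* of item $p$ at line 1. Process $f$ obtains custody of $e$ and $f$ when their states are cleared at line 35. Custody ends when the item parks or dies.

**Lemma 5.5.** *Every live item is either parked or in the custody of exactly one process, and dead items are neither. Only an item's custodian parks it or exchanges its $\mathit{Next}$ register. A state $s\ne\bot$ changes only to $\bot$, by a step of the holder of $\mathit{ELock}[\mathit{ends}(s)]$. Each passage receives at most one job.*

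*Proof.* We use induction on the history. A process that passes the test at line 34 holds both relevant locks, so neither state changes before that process clears it. Thus each parking ends in at most one match.

A process parks an item, or exchanges its $\mathit{Next}$ register, only after creating the item or receiving it in a job. It does neither again once it has parked that item, unless it receives the item anew.

Finally, $f<e$ implies $f\ne\tau$. An item matched in the role of $f$ is never parked again before it dies. So each life of item $f$ produces at most one job. Process $f$ must receive this job, and its item must die, before it can start another passage. ∎

Only the custodian of two items accesses their $\mathit{Next}$ registers during an exchange, so we may treat the exchange as one action. Line 1 creates a cycle of length one, and an exchange joins two disjoint cycles. Hence the live items $e\ne\tau$ have disjoint *rings*. The ring of $e$ consists of process $e$ and of processes that have completed their exchange but have not passed line 7.

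A process that sends the signal at line 5 is a *leader* until it parks the token. Its ring becomes *active*.

**Lemma 5.6.** *Algorithm XCORE satisfies mutual exclusion.*

*Proof.* A leader has custody of the token, so there is at most one leader. Its signal travels around its ring, each member forwarding it only after leaving the CS. The leader receives the signal last, and parks the token only after its own CS. No other $\mathit{Turn}$ signals are sent. ∎

For progress we need two invariants. To state the first, we assign ends also to items in custody. A new item has none. Line 10 gives $e$ the two ends in $S$. Each `F&X` at line 15 removes one end from $e$, and each `F&X` at line 19 gives it one. When an item dies, its ends disappear and the survivor's ends become the set computed at line 4. For a parked item, these are exactly the ends recorded in its state.

**Invariant 5.7.** *For every vertex $v$, the number of ends at $v$ plus $\mathit{Drop}[v]$ is odd if and only if $v=\mathit{Tip}$.*

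*Proof.* Initially the only end is the token's, at $\mathit{Tip}=0$. Line 10 is applied only to an item without ends, and adds an end at both the previous and the new value of $\mathit{Tip}$. Lines 15 and 19 change the parity of both terms together. A merge removes ends in pairs at common vertices. ∎

Let $O_v$ be the set of items parked as old with an end at $v$.

**Invariant 5.8.** *Outside sessions at $v$, we have $O_v\subseteq\{\mathit{Seat}[v]\}$.*

*Proof.* This holds initially. Only a session of `settle` at $v$ can enlarge $O_v$ or write $\mathit{Seat}[v]$. Consider such a session for item $e$, and let $g$ be the value of $\mathit{Seat}[v]$ when it starts. After line 20 we have $O_v\subseteq\{e,g\}$, and $O_v$ can only shrink for the rest of the session.

If $e\notin O_v$ at the read in line 23, the invariant is preserved. Otherwise line 23 sets $\mathit{Seat}[v]$ to $e$, and we must exclude the case that $g\ne e$ also belongs to $O_v$ at that read. In that case both states were unchanged throughout line 22. Both items belonged to $C$, so they were matched, a contradiction. ∎

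**Theorem 5.9.** *Algorithm XCORE drains.*

*Proof.* Consider a fair history in which finitely many passages begin. The only unbounded loops are in `await`. The history therefore reaches a final configuration in which every process is in the NCS or spins forever on an unset variable. We analyze this configuration.

**Step 1: No process waits for a small lock.** Otherwise, take the largest small lock for which a process waits. No signal is pending, so by Lemma 5.3 this lock has a holder. Processes hold no small locks in the NCS or at lines 2 and 7. The holder must therefore be waiting for another small lock. That lock is larger, since locks are acquired in increasing order. This is a contradiction.

It follows that every procedure call in Figure 1 has returned. We also obtain the following *door property*: after any execution of line 27 for $(v,c)$, some session at $v$ resets $\mathit{Door}[v][c]$. If the test-and-set returns 0, this is the caller's session. Otherwise it is the session of the process occupying the door. That session's examination, and its read of $\mathit{Drop}[v]$ if $c=1$, follow the reset.

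**Step 2: There is no leader, and all live items are parked.** A leader would be waiting at line 7, with its signal pending at some member of its ring. That member has passed line 2, so it too would be at line 7, and could proceed. Thus there is no leader.

Any other custodian has a pending job, or is executing code that gives up custody before it next waits at line 2 or 7. Neither is possible in the final configuration.

**Step 3: $\mathit{Drop}[v]=0$ for every $v$.** This is clear if line 15 was never applied to $v$. Otherwise, by the door property, some session executes line 19 at $v$ after the last such application. That session leaves the bit zero, and later sessions do not change it.

**Step 4: If at most two fresh items have an end at $v$, then at most one item has an end at $v$.** Every fresh parking that ended in a match has been undone at line 14. Hence the final value of $\mathit{Cell}[v]$ is the label sum of the fresh items with an end at $v$.

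Suppose that two items $e$ and $f$ have an end at $v$. Every update of $\mathit{Cell}[v]$, and every write that parks an item with an end at $v$, precedes the start of some examination of $v$. For lines 11, 12 and 14 this follows from the door property. For line 20 it follows from line 22. At least one such write occurred, since only the token is parked initially.

Consider the last examination of $v$. It reads the final value of $\mathit{Cell}[v]$, and $e$ and $f$ have their final states throughout it. Each of the two items that is fresh belongs to $C$ by Lemma 5.1(a). Each that is old is either $\mathit{Seat}[v]$ or the item parked in this session, by Invariant 5.8, and so also belongs to $C$. The examination therefore matches $e$ and $f$, a contradiction.

**Step 5: Only the token is live.** By Invariant 5.7 and Step 3, every vertex other than $\mathit{Tip}$ has an even number of ends. If such a vertex has at most two fresh ends, Step 4 shows that it has no ends at all. So, in the graph formed by the fresh items, only $\mathit{Tip}$ can have degree one or two. By Corollary 5.2 there are no fresh items.

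Step 4 now applies at every vertex. There is no end outside $\mathit{Tip}$, and at most one at $\mathit{Tip}$. Every live item is parked and has an end, so the token is the only live item.

A process waiting at line 2 has a live item. A process waiting at line 7 belongs to an active ring or to the ring of a live item other than the token. Thus no process is waiting. ∎

#### 5.3.2 RMR Complexity

The procedures are not recursive. Each loop over vertices has at most two iterations, and line 30 has at most six. A passage therefore consists of $O(1)$ calls of `await` and $O(1)$ other steps. It costs $O(1)$ RMRs in both models.

An item may survive many merges, but each of them is carried out by the process whose item dies. This is why the bound holds for every passage.

### 5.4 Lockout Freedom, Short Words and Bounded Exit

Figure 2 combines two copies of XCORE with a small lock $\mathit{Top}$. The registers $\mathit{Side}$ and $\mathit{Scan}$ are initially $0$, and each $\mathit{Ann}[p]$ is initially $\bot$.

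```
1  b := Side;  Ann[p] := b
2  entry protocol of Core[b];  acquire(Top)
3  CS
4  if Ann[Scan] ≠ 1 − Side then
5      Scan := (Scan + 1) mod n;  if Scan = 0 then Side := 1 − Side
6  release(Top);  exit protocol of Core[b];  Ann[p] := ⊥
```

*Figure 2: Obtaining lockout freedom.*

**Lemma 5.10.** *Figure 2 is a lockout-free lock with $O(1)$ RMRs per passage.*

*Proof.* The lock $\mathit{Top}$ has at most two contenders. It provides mutual exclusion, and a waiting contender obtains it at the next release. So in a fair history the critical sections of both cores always end. The RMR bound is immediate.

Suppose a passage of $p$ using $\mathit{Core}[b]$ never finishes. By Theorem 5.9 infinitely many passages begin, so line 4 is executed infinitely often. A sweep of $\mathit{Scan}$ that starts after $p$'s announcement, with $\mathit{Side}=1-b$, cannot get past $p$. Hence $\mathit{Side}$ has a final value $c$.

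Only finitely many passages use $\mathit{Core}[1-c]$, and by Theorem 5.9 they all finish. From then on the test at line 4 always succeeds. This changes $\mathit{Side}$ again, a contradiction. ∎

*Proof of Theorem 1.1.* Let $w$ now be the given word length. For $w<24$, use the $O(\log N)$ read/write lock of [18]. Otherwise put
$$n=\min\{N,\ 2^{\lfloor(w-6)/9\rfloor}-1\},$$
and place the lock of Lemma 5.10 at each node of an $n$-ary arbitration tree. The height is $O(1+(\log N)/w)$.

A process acquires the nodes on its path from the bottom up and releases them from the top down. At each node it uses the index of the child it came from as its ID. Each such ID is used by one process at a time. Mutual exclusion holds at the root, and lockout freedom follows by induction from the root down.

To keep spinning local, each process has its own spin variables for each level. Before entering a node, it records its name in a register associated with its ID there. A signalling process reads this register to find the recipient. The entry cannot change in the meantime, because the recipient needs the signal to finish its passage.

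For bounded exit, we use Golab's Algorithm GQME with Implementation MQFI [11, Sections 5 and 6]. That lock is lockout-free, has bounded exit, and incurs $O(1)$ RMRs. It uses fetch-and-increment in two places.

- A counter modulo $N$ is incremented once at the start of each entry protocol, and determines the order of entry. We implement it as a register protected by our tree lock.
- Each word $\mathit{Stat}[i]$ is incremented only from 0 or 1, and reset to 0 only from 2 [11, proof of Theorem 6.3]. We store its parity in an XOR word and omit the reset.

The resulting exit protocol has no waiting. Finally, Theorem 4.1 replaces each door by registers, at a cost of $O(1)$ RMRs per door operation. ∎

If test-and-set bits are kept as base objects, then for fixed $0<\varepsilon\le1$ the choice $w=\lceil\varepsilon\log N\rceil$ gives $O(1/\varepsilon)$ RMRs with $O(N^{1+2\varepsilon})$ variables of $O(\log N)$ bits.

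## 6 A First-Come First-Served Algorithm

Figure 3 uses two locks $A$ and $B$ from Theorem 1.1, two indicators, and a CAS word $\mathit{Clock}$. Each passage takes a *stamp* $t$ and joins a linked stack $\mathit{Bucket}[t]$. Buckets are served in order. The indicators ensure that a bucket is not closed while a process is still on its way to it.

Initially $\mathit{Clock}=\mathit{Cur}=\mathit{Side}=0$, $\mathit{Waiter}=\bot$, all buckets are empty, and all flags are false. We first treat stamps as unbounded integers.

```
1  b := Side;  Ind[b].arrive()
2  t := Clock;  Clock.CAS(t, t + 1)                 // doorway ends
3  holding A:
       push p onto Bucket[t];  Ind[b].depart();  dispatch()
       if Waiter = (q, c) for some q, c and Ind[c].empty() then
           Waiter := ⊥;  Wake[q] := true
4  holding B, for c = 0, 1:
       Side := 1 − c
       holding A: { z := Ind[c].empty();  if not z then Waiter := (p, c) }
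       if not z then await(Wake[p])
5  await(Grant[p])
6  CS
7  holding A:
       Busy := false
       if Bucket[Cur] is empty then Cur := Cur + 1
       dispatch()

dispatch():
   if not Busy and Bucket[Cur] is nonempty then
       pop q from Bucket[Cur];  Busy := true;  Grant[q] := true
```

*Figure 3: An FCFS lock, for process $p$.*

### 6.1 Proof of Correctness

The flag $\mathit{Busy}$ ensures mutual exclusion. A passage is granted entry only when $\mathit{Cur}$ equals its stamp, and $\mathit{Cur}$ then stays unchanged until that passage executes line 7. Also, $\mathit{Clock}$ never decreases, and it exceeds a passage's stamp once that passage completes line 2.

**Lemma 6.1.** *When $\mathit{Cur}$ advances from $t$ to $t+1$, every passage that ever receives stamp $t$ has completed the CS.*

*Proof.* The advancing process $p$ has stamp $t$. Any passage with that stamp read $\mathit{Clock}$, and hence arrived at an indicator, before $p$ completed line 2. Each indicator was empty at some moment during $p$'s execution of line 4. The passage has therefore departed, and so has joined $\mathit{Bucket}[t]$. Since that bucket is now empty, the passage has been granted entry. It is either $p$'s passage or one that left the CS earlier. ∎

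If $p$ completes its doorway before $q$ starts its own, then $q$ receives a larger stamp. Lemma 6.1 thus gives FCFS.

**Lemma 6.2.** *Figure 3 is lockout-free.*

*Proof.* No process waits while holding $A$, so every use of $A$ finishes.

Suppose the holder of $B$ waits forever for indicator $c$. Then $\mathit{Side}$ remains $1-c$, and each process arrives at $\mathit{Ind}[c]$ at most once more. Every arrival is followed by a departure under $A$. The indicator was nonempty when the waiter tested it under $A$, so the last departure occurs after $\mathit{Waiter}$ is set. That departure finds the indicator empty and wakes the waiter, a contradiction. Thus line 4 always finishes.

Now suppose a passage is never granted entry. By Lemma 6.1, $\mathit{Cur}$ has a final value $t$ that is at most this passage's stamp. Since $\mathit{Clock}$ has passed $t$, the set of passages with stamp $t$ is finite and nonempty. All of them join $\mathit{Bucket}[t]$. Whenever $A$ is free, either $\mathit{Busy}$ is true or $\mathit{Bucket}[\mathit{Cur}]$ is empty, so all of them are served. The last one advances $\mathit{Cur}$, a contradiction. ∎

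### 6.2 RMR Complexity and Bounded Memory

A passage uses $A$ four times and $B$ once, and performs $O(1)$ other steps and calls of `await`. It therefore incurs $O(1)$ RMRs.

For each $t$ with $\mathit{Cur}\le t<\mathit{Clock}$, some unfinished passage has stamp $t$. Hence $0\le\mathit{Clock}-\mathit{Cur}\le N$. By Lemma 6.1, all stamps still in use lie between $\mathit{Cur}$ and $\mathit{Clock}$. We may therefore store stamps modulo $N+1$ without changing any comparison or confusing two buckets.

Finally, use this lock to protect the counter of MQFI, as in Section 5.4. This gives bounded exit, and preserves FCFS because the counter determines the order of entry. Theorem 1.2(a) follows. ∎

## 7 A Lower Bound for Wait-free Implementations of MutexQueue

Put $L=\log N$ and fix a constant $c\ge1$. We allow any number of indicators and of *words* of any size supporting read, write and CAS. Words of at most $cL$ bits may also support fetch-and-XOR. Consider a linearizable MutexQueue implementation in which every operation takes at most $t$ steps.

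A process $h$ first executes `enqueue` and `isHead` alone, and stops. Every other participant then executes the same two operations and stops. We construct two disjoint groups of participants that the remaining processes cannot tell apart. Some `dequeue` will have to name a member of whichever group is present.

### 7.1 Hidden Clusters

An *$(r,s)$-system* consists of:

- disjoint sets of processes $K,Z_1,\dots,Z_m$, where $h\in K$ and the *clusters* $Z_i$ are nonempty;
- disjoint sets of objects $P,P_1,\dots,P_m$;
- for each $A\subseteq\{1,\dots,m\}$, a history $H_A$ of the above form, with participants $K\cup\bigcup_{i\in A}Z_i$, in which every participant has taken $r$ steps or has stopped.

Each of the sets $K,Z_i,P,P_i$ has size at most $s$, and $m\ge2^{L/s}$. We also require the following.

1. Members of $K$ access only $P$. Members of $Z_i$ access only $P\cup P_i$.
2. A process takes the same steps, with the same responses, in every $H_A$ in which it participates.
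3. A word in $P$ has the same final value in all $H_A$. A word in $P_i$ has the same final value in all $H_A$ with $i\in A$.

By condition 2, a participant's next step and its membership in each indicator do not depend on $A$.

We *discard* cluster $i$ by keeping only the histories with $i\notin A$. We *promote* it by keeping only those with $i\in A$, and moving $Z_i$ into $K$ and $P_i$ into $P$. Both operations preserve conditions 1–3. So does adding an object that no participant has accessed to one of the object sets, provided these sets stay disjoint.

We use the sunflower lemma [10]: among more than $k!(\ell-1)^k$ distinct sets of size $k$, there are $\ell$ sets whose pairwise intersections are all equal.

**Lemma 7.1.** *Let $s\ge17c$ be an integer with $s^6\le L$. If an $(r,s)$-system exists, then an $(r+1,s^6)$-system exists.*

*Proof.* Put $\lambda=L/(4s^2)$, $\ell=\lceil2^\lambda\rceil$ and $b=s^4$. Since $\lambda\ge s^4/4$, we have $8b\le2^{\lambda/2}$ and $12s\le\ell/4$.

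**Step 1: Separate the clusters.** Let $F_i$ consist of $P_i$ and the objects that members of $Z_i$ will access in their next steps. Then $|F_i|\le2s$. Pad each $F_i$ to size $k=2s+1$ with dummy elements of its own. Since
$$\log\left((k\ell)^k\right)\le3s(\lambda+\log(6s))\le L/s,$$
the sunflower lemma gives $\ell$ clusters whose sets $F_i$ intersect pairwise in the same set $Y$, with $|Y|\le2s$. Discard the other clusters and remove the dummies.

Let $Q$ consist of $P$, $Y$, and the objects that members of $K$ will access in their next steps. Then $|Q|\le4s$. Discard every cluster for which $P_i\cup(F_i\setminus Y)$ meets $Q$. These sets are pairwise disjoint, so at most $4s$ clusters are lost.

Replace $P$ by $Q$, and each remaining $P_i$ by $F_i\setminus Y$. This adds only objects that no remaining participant has accessed. Every participant's next step now respects condition 1.

**Step 2: Promote representatives.** Call a pending CAS *effective* if it would change the current value of its word. For each object of $Q$, proceed as follows.

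- If it is an indicator containing a member of some cluster, promote one such cluster.
- If a member of some cluster is about to write it, promote one such cluster.
- If a member of some cluster is about to apply an effective CAS to it, promote one such cluster.

There are at most $8s$ promotions. Afterwards $|K|\le9s^2$ and $|P|\le20s^2$.

**Step 3: Cancel the XORs.** Give each remaining cluster a vector. For each XOR word in $Y$, the vector lists the sum of the arguments of the cluster's pending `F&X` steps on that word. It has at most $2scL=8cs^3\lambda$ bits.

Any collection of at least $\ell/2$ clusters has at least
$$(\ell/2b)^b\ge2^{\lambda s^4/2}>2^{8cs^3\lambda}$$
subsets of size $b$. Two of these subsets have the same vector sum. Their symmetric difference is a nonempty *block* of at most $2b$ clusters whose vectors sum to zero.

At least $\ell-12s$ clusters remain after Step 2. Extract disjoint blocks until fewer than $\ell/2$ clusters are left, and discard those. The number of blocks is at least
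$$\frac{\ell/2-12s}{2b}\ge\frac{\ell}{8b}\ge2^{\lambda/2}\ge2^{L/s^6}.$$
Each block becomes one new cluster, whose object set is the union of its members' object sets. All sets now have size at most $\max\{20s^2,4s^5\}\le s^6$.

**Step 4: Run one round.** For each selection of new clusters, extend the corresponding history by one step of every participant that has not stopped. Order the steps in five phases, breaking ties by process ID:

1. reads, indicator queries, and ineffective CAS steps;
2. `F&X` steps of the new clusters, one cluster at a time;
3. effective CAS steps, with those of $K$ first;
4. `F&X` steps of $K$;
5. writes, arrivals and departures, with those of $K$ last.

We check conditions 2 and 3. An object belonging to a new cluster is accessed only by that cluster, in a fixed order. An indicator in $P$ is empty in phase 1 exactly when it contains no member of $K$, by Step 2.

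Consider a word in $P$. Phase 1 does not change it. In phase 2 each cluster restores the value it found, so its responses do not depend on the other clusters. If phase 3 accesses the word, the first access is by a member of $K$. That CAS succeeds, and all the others fail on the value it installed. Phase 4 involves only $K$. If phase 5 writes the word, the last write is by a member of $K$.

Thus the responses and final values do not depend on which other clusters participate. ∎

### 7.2 Proof of Theorem 1.2(b)

Let $N\ge3$ and $s_0=\max\{\lceil17c\rceil,2t\}$. There is a $(0,s_0)$-system: take $K=\{h\}$, let $P$ be the objects that $h$ accessed, and make every other process a cluster with an empty object set.

Suppose, for contradiction, that
$$s_0^{\,6^{2t+1}}\le L.\tag{1}$$
Applying Lemma 7.1 $2t$ times gives a $(2t,s)$-system with $s^6\le L$. It has $m\ge2^{s^5}$ clusters, and all its participants have completed both operations.

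Extend each history $H_{\{i\}}$ as follows. Process $h$ executes `dequeue` alone. Whenever a `dequeue` returns a member of $K$ that has not yet dequeued, that member executes `dequeue` alone. On any other response the extension stops. It contains at most $t|K|\le s^2$ steps.

We maintain a set $J$ of indices for which these extensions have been identical so far. Initially $J$ contains all $m$ indices. If the next step accesses an object in $P_i$, remove $i$ from $J$. If the step is an indicator query, also restrict $J$ to the indices giving the more common response. Any other step has the same response for all remaining indices, by conditions 1 and 3.

While $|J|\ge2$, each step retains at least $(|J|-1)/2\ge|J|/4$ indices. Since $m\ge2\cdot4^{s^2}$, two distinct indices $i$ and $j$ survive. Their extensions end with the same response $\rho$.

Consider any linearization of the extension of $H_{\{i\}}$. Before the first `dequeue`, the queue contains exactly $K\cup Z_i$, with $h$ first and every process visible. By induction, each `dequeue` is performed by the head and returns its successor. A successor always exists, because no member of $Z_i$ dequeues. The stopping rule therefore implies $\rho\in Z_i$. The same argument gives $\rho\in Z_j$, but these clusters are disjoint.

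Hence (1) fails, and $6^{2t+1}\log s_0>\log\log N$. It follows that $t=\Omega(\log\log\log N)$. ∎

## 8 Conclusion

Fetch-and-XOR on logarithmic-size words solves mutual exclusion with $O(1)$ RMRs despite having constant rank. With CAS and nonzero indicators, it also supports a constant-RMR FCFS lock with bounded exit in both memory models, although these primitives admit no constant-step wait-free MutexQueue. Neither large rank nor such a MutexQueue is therefore necessary for constant-RMR locking.

Three questions remain. We do not know an explicit construction of the labels in Lemma 5.1. We have not shown that $O((\log N)/w)$ is optimal when $w=o(\log N)$. Finally, our lower bound counts steps, not RMRs, and we do not claim that it is tight. The exact cost of a wait-free MutexQueue from these primitives is open.
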